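# Solution Paths with Guarantees Below the 1/ε Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen, Laue and Wieschollek (2014) showed that $O(1/\varepsilon)$ primal-dual optimal pairs suffice to track an $\varepsilon$-approximate solution of a convex problem whose objective and constraints depend on a parameter. We improve this bound for strictly feasible problems that are continuously differentiable in the parameter. If the derivatives are Lipschitz continuous in the parameter and $n$ constraints depend on it, then $O(\varepsilon^{-1+c_0/\sqrt{n+1}})$ pairs suffice, for an absolute constant $c_0>0$. This requires no strong convexity, no smoothness in the variables and no regularity of the exact path. We also construct problems that require $\Omega(\varepsilon^{-1+C/n^{1/3}})$ stored solutions, so the gain in the exponent must decay polynomially in $n$. For the Gaussian kernel hyperparameter paths of support vector machines and of robust kernel regression we reduce the bound further, to $O(1/\sqrt\varepsilon)$.

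## 1. Introduction

Tuning a learning method often means solving a family of problems

$$\min_{x\in X}\ f_t(x)\qquad\text{s.t.}\qquad c_t(x)\le 0 \tag{1}$$

for all $t$ in an interval $I=[t_{\min},t_{\max}]$. Here $X\subset\mathbb R^d$ is a compact convex set that holds the constraints that do not depend on $t$, including a bound on the norm of the solutions. The function $f_t$ and the $n$ components $c_t^j$ of $c_t$ are convex and continuous on $X$. An approximate solution path provides, for every $t\in I$, a feasible point whose value is within $\varepsilon$ of the optimum. Its complexity is the number of parameter values at which Problem (1) has to be solved.

A regularization parameter typically changes only the objective. A kernel hyperparameter also changes the constraints, for instance the margin constraints of a support vector machine (SVM). A stored solution can then become infeasible at a linear rate, so that it remains useful only on an interval of length about $\varepsilon$. We show that the first-order errors of several stored solutions can be made to cancel on most of $I$.

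**Related work and contributions.** Exact paths were first computed for regularization parameters (Efron et al., 2004) and later for kernel hyperparameters (Wang et al., 2007). They can have exponentially many pieces (Gärtner et al., 2012), which motivates approximation. Problems that are concave in $t$ and have a fixed feasible region admit paths of complexity $O(1/\sqrt\varepsilon)$ (Giesen et al., 2012). For Problem (1), Theorem 1 of Giesen et al. (2014) gives $O(1/\varepsilon)$, and they apply it to SVMs and to robust kernel regression. A lower bound of $\Omega(1/\varepsilon)$ holds for their class, in which only Lipschitz continuity in $t$ is required (Giesen et al., 2010).

Later improvements rely on curvature in $x$. Ndiaye et al. (2019) treat regularization paths for uniformly convex and generalized self-concordant losses. Liu & Grigas (2023) and Dong et al. (2025) obtain faster rates for smooth, strongly convex, unconstrained problems, in the latter case polylogarithmic ones if the exact path is analytic. For linear programs, Nemesch et al. (2026) study approximation when the right-hand side is parameterized, and Boveroux et al. (2026) show that optimizing over a parameter in the constraint matrix is NP-hard. To our knowledge, $O(1/\varepsilon)$ has remained the best general bound for Problem (1), even when the data are affine in $t$.

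Our results are the following.

1. Continuous differentiability in $t$ gives complexity $o(1/\varepsilon)$, and Hölder continuous derivatives give an exponent strictly below one (Theorem 1). The exponent does not depend on $d$. Conditions 3 and 4 of Giesen et al. (2014), on the dual objective and on feasible continuations of optimal solutions, need not be assumed.
2. The bound $O(1/\sqrt\varepsilon)$ fails in general, even for affine dependence on $t$. For such problems and for paths made of convex combinations of stored points, the worst-case exponent lies between $1-O(n^{-1/3})$ and $1-\Omega(n^{-1/2})$ (Theorems 1 and 2).
3. Both applications of Giesen et al. (2014) have paths of complexity $O(1/\sqrt\varepsilon)$ (Theorems 3 and 4). For SVMs the constant is explicit and independent of the condition number of the kernel matrix.

Our interpolation rule is a convex analogue of minimal rational interpolation for linear systems (Pradovera, 2020). Its analysis rests on a bound for certain sign patterns in low-rank matrices, which we prove in Section 3.

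## 2. Duality and approximate solution paths

Norms without a subscript are Euclidean, and a dot denotes the derivative in $t$. We work under two conditions.

1. There are $x^\circ\in X$ and $\sigma>0$ with $c^j_t(x^\circ)\le-\sigma$ for all $j$ and all $t\in I$.
2. The derivatives $\dot f_t(x)$ and $\dot c_t(x)$ exist and are continuous on $I\times X$.

If every $t$ merely has its own strictly feasible point, then by compactness $I$ splits into finitely many intervals that satisfy Condition 1. The asymptotic bounds below therefore hold in that case too.

**Lagrangian duality.** Let $\ell_t(x,\alpha)=f_t(x)+\alpha^Tc_t(x)$ and $\hat\varphi_t(\alpha)=\min_{x\in X}\ell_t(x,\alpha)$. Fix $\Lambda>0$ such that $f_t(x^\circ)-f_t(x)\le\Lambda\sigma$ on $I\times X$, and put

$$\mathcal A=\{\alpha\in\mathbb R^n_{\ge0}\ :\ \|\alpha\|_1\le\Lambda\}.$$

By Slater's condition there is, at every $t$, a primal-dual optimal pair with $f_t(x_t^*)=\hat\varphi_t(\alpha^*_t)$. This value is at most $f_t(x^\circ)-\sigma\|\alpha_t^*\|_1$, so $\alpha_t^*\in\mathcal A$. Moreover,

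$$\ell_t(x_t^*,\alpha')-\ell_t(x',\alpha_t^*)\le0\qquad\text{for all }(x',\alpha')\in X\times\mathcal A. \tag{2}$$

**Duality gap and feasibility.** For $(x,\alpha)\in X\times\mathcal A$ let $e=\max\{0,c_t^1(x),\dots,c_t^n(x)\}$ and define the *gap*

$$G_t(x,\alpha)=\max_{(x',\alpha')\in X\times\mathcal A}\big(\ell_t(x,\alpha')-\ell_t(x',\alpha)\big)=f_t(x)+\Lambda e-\hat\varphi_t(\alpha).$$

An infeasible point can be repaired by moving it towards $x^\circ$, as in Robinson (1975). By convexity,

$$\tilde x=\frac{\sigma x+e\,x^\circ}{\sigma+e} \tag{3}$$

is feasible at $t$ and satisfies $f_t(\tilde x)\le f_t(x)+\Lambda e$. Hence $f_t(\tilde x)-\hat\varphi_t(\alpha)\le G_t(x,\alpha)$. By weak duality, both $\tilde x$ and $\alpha$ are optimal up to $G_t(x,\alpha)$.

**Approximate solution path.** A map $t\mapsto x_t$ is an *$\varepsilon$-approximate solution path* if every $x_t$ is feasible at $t$ and $f_t(x_t)-f_t(x^*_t)\le\varepsilon$. Following Giesen et al. (2014), it has *complexity* $k$ if it is computed from $k$ primal-dual optimal pairs.

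Our bound depends on two more quantities. Let $\Gamma>0$ be an upper bound for $\|(\dot f_t(x),\Lambda\dot c_t(x))\|$ on $I\times X$, and let

$$\omega(H)=\max\big\{|\dot\ell_t(x,\alpha)-\dot\ell_\tau(x,\alpha)|\ :\ t,\tau\in I,\ |t-\tau|\le H,\ x\in X,\ \alpha\in\mathcal A\big\}.$$

**Ladders.** A *$\delta$-ladder* of length $N$ consists of vectors $u_1,\dots,u_N,v_1,\dots,v_N$ in the unit ball of $\mathbb R^D$ with

$$\langle v_i,u_i\rangle\ge\delta,\qquad \langle v_i,u_j\rangle\ge0\ \text{ for } i<j,\qquad\langle v_i,u_j\rangle\le0\ \text{ for } i>j.$$

The $u_i$ have pairwise distance at least $\delta$, so packing gives $N\le(1+2/\delta)^D$. The sign pattern forces a much smaller exponent.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for $0<\delta\le1$, every $\delta$-ladder in $\mathbb R^D$ has length at most $(2/\delta)^{C_0\sqrt D}$.*

The proof is in Section 3. We can now bound the path complexity.

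**Theorem 1.** *Let Problem (1) satisfy Conditions 1 and 2, let $\varepsilon>0$, and put*

$$\beta=\frac1{C_0\sqrt{2n+2}+2}.$$

*Cut $I$ into $J$ windows of equal length $H$ such that $H\omega(H)\le\varepsilon/4$. Then there is an $\varepsilon$-approximate solution path of complexity at most*

$$5J\,\big(1+8\Gamma H/\varepsilon\big)^{1-\beta}.$$

*It stays in the convex hull of $x^\circ$ and the computed primal solutions. For a suitable choice of $J$, the complexity is*

- *(a) $o(1/\varepsilon)$ in all cases,*
- *(b) $O(\varepsilon^{-1+\beta\gamma/(1+\gamma)})$ if $\omega(H)=O(H^\gamma)$ for some $0<\gamma\le1$,*
- *(c) $O(\varepsilon^{-1+\beta})$ if $f_t$ and $c_t$ are affine in $t$.*

*Proof.* We first bound the gap of a convex combination of optimal pairs. Fix a window and a point $t_0$ in it. Put $p(x)=(\dot f_{t_0}(x),\Lambda\dot c_{t_0}(x))$ and $q(\alpha)=(1,\alpha/\Lambda)$, so that $\dot\ell_{t_0}(x,\alpha)=\langle p(x),q(\alpha)\rangle$. The *signature*

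$$u(x,\alpha)=\tfrac12\big(p(x)/\Gamma,\ q(\alpha)\big)\in\mathbb R^{2n+2}$$

has norm at most one, and

$$\dot\ell_{t_0}(x,\alpha')-\dot\ell_{t_0}(x',\alpha)=\big\langle u(x,\alpha),\ 2(\Gamma q(\alpha'),-p(x'))\big\rangle .$$

The second vector in this inner product has norm at most $4\Gamma$.

Let $(x_i,\alpha_i)$ be optimal pairs at nodes $t_i$ of the window, let $u_i$ be their signatures, and let $w$ be a probability vector. Put $(x,\alpha)=\sum_iw_i(x_i,\alpha_i)$. For $t$ in the window and $(x',\alpha')\in X\times\mathcal A$,

$$\begin{aligned}\ell_t(x,\alpha')-\ell_t(x',\alpha)&\le\sum_iw_i\big(\ell_t(x_i,\alpha')-\ell_t(x',\alpha_i)\big)\\&\le\sum_iw_i(t-t_i)\big(\dot\ell_{t_0}(x_i,\alpha')-\dot\ell_{t_0}(x',\alpha_i)\big)+2H\omega(H).\end{aligned}$$

The first inequality is convexity. The second uses the mean value theorem and (2) at $t_i$. Therefore

$$G_t(x,\alpha)\le4\Gamma\,\Big\|\sum_iw_i(t_i-t)u_i\Big\|+2H\omega(H). \tag{4}$$

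In view of (3), it suffices to find for every $t$ weights that make the norm in (4) at most $\eta=\varepsilon/(8\Gamma)$.

Let $m=1+H/\eta$, $k=\lceil2m^{1-\beta}\rceil$ and $\delta=k/m$. Cut the window into $k$ cells of length $h=H/k$, and note that $h\delta\le\eta$. Compute optimal pairs at the $k+1$ endpoints $t_i$. Call a cell with midpoint $\tau$ *good* if the convex hull of the $k+1$ vectors $(t_i-\tau)u_i$ contains a point of norm at most $\eta/2$, and *bad* otherwise.

*Good cells.* Let $w$ be the weights of such a point. For $t$ in the interior of the cell set

$$r_i(t)=\frac{t_i-\tau}{t_i-t},\qquad w_i(t)=\frac{w_i\,r_i(t)}{\sum_jw_j\,r_j(t)}. \tag{5}$$

The numerator and denominator of $r_i(t)$ have the same sign, and $|t_i-t|\le|t_i-\tau|+h/2\le2|t_i-\tau|$. Thus $r_i(t)\ge1/2$, so $w(t)$ is a probability vector and

$$\Big\|\sum_iw_i(t)(t_i-t)u_i\Big\|\le2\,\Big\|\sum_iw_i(t_i-\tau)u_i\Big\|\le\eta .$$

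At an endpoint of the cell we use the pair computed there.

*Bad cells.* For a bad cell, let $v$ be the unit vector in the direction of the point of least norm in the convex hull. Then $(t_i-\tau)\langle v,u_i\rangle>\eta/2$ for all $i$. So $\langle v,u_i\rangle$ is negative at nodes to the left of $\tau$ and positive at nodes to its right. At the right endpoint of the cell it exceeds $\eta/h\ge\delta$.

List the bad cells from left to right. Their vectors $v$ and the signatures at their right endpoints form a $\delta$-ladder. If there is any bad cell, then $\delta\le1$, and by Lemma 1 there are at most $(2/\delta)^{1/\beta-2}$ of them.

Insert $\lceil1/\delta\rceil-1$ equally spaced new nodes into each bad cell and compute optimal pairs there. Every $t$ in the cell is now within $h\delta\le\eta$ of a node, and we put all the weight on that node. Since $2/\delta\le m^\beta$, the total number of new nodes is at most $(2/\delta)^{1/\beta-1}\le m^{1-\beta}$. The window thus uses at most $k+1+m^{1-\beta}\le5m^{1-\beta}$ pairs, which proves the bound.

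For (c) take $J=1$, as $\omega=0$. For (b) take $J=\Theta(\varepsilon^{-1/(1+\gamma)})$. For (a) fix $K>0$ and take $J=\lceil|I|/(K\varepsilon)\rceil$. This is admissible for small $\varepsilon$ because $\omega(K\varepsilon)\to0$. The upper limit of $\varepsilon$ times the complexity is then at most $5|I|(1+8\Gamma K)^{1-\beta}/K$, which tends to zero as $K\to\infty$. □

**Lower bound.** A lower bound has to restrict how a path is computed from stored solutions, since otherwise the computation could just solve (1). We allow arbitrary convex combinations of stored points of $X$. This covers piecewise constant paths, piecewise linear paths and the paths of Theorem 1.

**Theorem 2.** *There is an absolute constant $C$ such that for every sufficiently large $n$ there is a problem of the form (1) with the following properties. It satisfies Conditions 1 and 2, its objective is linear and independent of $t$, and its $n$ constraints are affine in $x$ and affine in $t$. As $\varepsilon\to0$, every $\varepsilon$-approximate solution path that stays in the convex hull of $k$ points of $X$ has*

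$$k=\Omega\big(\varepsilon^{-1+C/n^{1/3}}\big).$$

*Proof.* Let $B=2^m$. We start from the low-rank approximation of the greater-than matrix (Alon et al., 2013), in the following form. For $m$-bit integers $a,b$, written with the most significant bit first,

$$\operatorname{sgn}(b-a)=\sum_j\mathbf 1[a,b\text{ agree before bit }j]\,(b_j-a_j).$$

With two coordinates for each prefix, this is the inner product of a vector depending on $a$ and a vector depending on $b$, both of squared norm at most $2m$. By the Johnson–Lindenstrauss lemma, dimension $O(m^2\log B)$ preserves all these inner products within $1/3$. Taking the skew-symmetric part gives a skew-symmetric matrix $A$ of rank $r=O(m^3)$ with $|A(a,b)-\operatorname{sgn}(b-a)|\le1/3$.

We now repeat $A$ at all scales. The recursion is that of a self-similar set in a Heisenberg group; compare the vertical curves studied by Antonelli & Young (2024). For infinite words $a=(a_0,a_1,\dots)$ and $b=(b_0,b_1,\dots)$ over $\{0,\dots,B-1\}$ define

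$$M(a,b)=\sum_{i,l}\frac{A(a_i,b_l)}{16^{i+l}}-\sum_{i<l}\frac{A(b_i,b_l)}{16^{i+l}}-\sum_{i>l}\frac{A(a_i,a_l)}{16^{i+l}},\qquad\theta(a)=\sum_i\frac{2a_i}{(2B)^{i+1}}\in[0,1].$$

The first sum has rank at most $r$, and each of the other two depends on one word only. So $M(a,b)=\langle v_a,u_b\rangle$ for vectors in $\mathbb R^{r+2}$ that are continuous functions on the compact space of words.

Suppose that $a$ and $b$ first differ at position $j$. The terms of $M(a,b)$ with $\min(i,l)<j$ cancel for $i\ne l$ and vanish for $i=l$. The term $i=l=j$ is $256^{-j}A(a_j,b_j)$. The remaining terms have total absolute value at most

$$2\cdot\tfrac43\cdot\big((16/15)^2-1\big)\,256^{-j}<0.37\cdot256^{-j}.$$

Hence $M(a,b)$ has the sign of $b_j-a_j$ and absolute value at least $256^{-j}/4$. The difference $\theta(b)-\theta(a)$ has the same sign and absolute value at least $(2B)^{-j-1}$. Consequently

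$$\big(\theta(b)-\theta(a)\big)M(a,b)\ge(512B)^{-j-1}. \tag{6}$$

Let $X_0$ be the convex hull of the points $(u_b,\theta(b)u_b)$, which is compact, and let $\Xi=1+\max_b\|u_b\|_\infty$. For $t\in[0,1]$ consider

$$\min_{(y,z)\in X_0,\ \xi\in[0,\Xi]}\ \xi\qquad\text{s.t.}\qquad-\xi\mathbf 1\le z-ty\le\xi\mathbf 1 .$$

This problem has $2r+4$ parameterized constraints, and any point with $\xi=\Xi$ satisfies Condition 1. At $t=\theta(a)$ the optimal value is zero.

Represent the $(y,z)$-part of each of the $k$ stored points by a finitely supported probability measure $\pi_i$ on words. The point of the path at $t=\theta(a)$ is then represented by a mixture $\pi$ of the $\pi_i$, and

$$\int\big(\theta(b)-\theta(a)\big)M(a,b)\,d\pi(b)=\langle v_a,z-ty\rangle\le C_1\varepsilon,\qquad C_1=\max_a\|v_a\|_1 .$$

Let $L$ be the largest integer with $C_1\varepsilon(512B)^L<1/2$. By (6), $\pi$ gives mass more than $1/2$ to the words that share their first $L$ letters with $a$. The same then holds for some $\pi_i$. A single $\pi_i$ can do this for only one prefix, so

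$$k\ge B^L=\Omega\big(\varepsilon^{-m/(m+9)}\big).$$

Finally choose $m=\Theta(n^{1/3})$ with $2r+4\le n$, and repeat constraints until there are $n$. □

## 3. The length of ladders

Notation in this section is local, and $\lesssim$ hides absolute constants.

The factorization norm $\gamma_2(M)$ is the minimum of $\max_i\|v_i\|\cdot\max_j\|u_j\|$ over all representations $M_{ij}=\langle v_i,u_j\rangle$. It is a norm, and it bounds every $|M_{ij}|$. If $M$ has rank at most $D$, the minimum is attained in $\mathbb R^D$: project the $v_i$ onto the span of the $u_j$, and then the $u_j$ onto the span of the new $v_i$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $u_1,\dots,u_N,v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^D$, and let $M_{ij}=\langle v_i,u_j\rangle$ be nonnegative for $i\le j$ and nonpositive for $i>j$. If $N\ge Q=2^{C_0\sqrt D}$, then $M$ has a principal submatrix of order at least $N/Q$ whose factorization norm is at most $1/2$.*

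*Proof of Lemma 1.* Twice the submatrix from Lemma 2 again has the required sign pattern and a representation in the unit ball of $\mathbb R^D$. So if $N\ge Q^k$, we can apply Lemma 2 $k$ times. The result is a nonempty principal submatrix of $M$ with norm at most $2^{-k}$, which implies $\delta\le2^{-k}$. Taking $k=\lfloor\log_2(1/\delta)\rfloor+1$ therefore gives $N<Q^k\le(2/\delta)^{C_0\sqrt D}$. □

The proof of Lemma 2 uses ideas from work on the log-rank conjecture. These are discrepancy and Gaussian rounding (Lovett, 2016; Rothvoß, 2014), decreasing the mean of a nonnegative low-rank matrix step by step (Hunter et al., 2024), and the loss of rank caused by a zero rectangle (Nisan & Wigderson, 1995). Step 2 is a truncated form of the usual Hilbert matrix test for triangular patterns. We combine these ideas through a spectral potential, which lets us keep the same index set for rows and columns.

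*Proof of Lemma 2.* Let $R=\lceil K\sqrt D\rceil$, where the absolute constant $K\ge2$ is fixed in Step 5. No hidden constant depends on $K$. Choose $C_0$ so that $Q\ge2304\,R^32^{4R}$ for all $D\ge1$.

*Step 1: a stable distribution.* For a probability vector $\nu$ on $\{1,\dots,N\}$, let $\bar u_\nu,\bar v_\nu$ be the means and $U_\nu,V_\nu$ the covariance matrices of $u_i$ and $v_i$ under $\nu$. Both traces are at most one, so

$$\Phi(\nu)=\operatorname{tr}(U_\nu+V_\nu)+D^{-1/4}\operatorname{tr}\big(U_\nu^{3/4}+V_\nu^{3/4}\big)\in[0,4].$$

Let $\mu$ minimize $\Phi(\mu)+R^{-1}\log_2\|\mu\|_\infty$, and write $\bar u,\bar v,U,V$ for its means and covariances. Comparison with the uniform distribution gives

$$\|\mu\|_\infty\le2^{4R}/N. \tag{7}$$

For $s\ge1$, an *$s$-piece* is a random probability vector $\nu$ with finitely many values such that $\nu\le2^s\mu$ always and $\mathbb E\nu\le2\mu$. Let $\Pi_\theta(\cdot)$ denote the spectral projection onto the eigenvalues that are at least $\theta>0$. We claim that every $s$-piece satisfies

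$$\mathbb E\|\bar u_\nu-\bar u\|^2\lesssim\frac sR,\qquad\mathbb E\big\|\big(\mathrm{Id}-\Pi_{\theta/2}(U_\nu)\big)\Pi_\theta(U)\big\|_F^2\lesssim\frac{sD^{1/4}}{R\,\theta^{3/4}}, \tag{8}$$

and likewise for $v$ and $V$.

We may assume $\mathbb E\nu=\mu$. Indeed, replacing $\nu$ by $2\mu-\mathbb E\nu$ with probability $1/2$ gives an $s$-piece with mean $\mu$, and this reduces the left-hand sides by at most a factor two. The choice of $\mu$ gives

$$\Phi(\mu)-\mathbb E\,\Phi(\nu)\le s/R. \tag{9}$$

By the law of total covariance, $\mathbb EU_\nu\preceq U$ and $\operatorname{tr}U-\mathbb E\operatorname{tr}U_\nu=\mathbb E\|\bar u_\nu-\bar u\|^2$.

The range of $U_\nu$ lies in the range of $U$. On the latter space let $(\sigma_a,e_a)$ and $(\sigma'_b,e'_b)$ be orthonormal eigensystems of $U$ and $U_\nu$. Then

$$\begin{aligned}&\operatorname{tr}U^{3/4}+\tfrac34\operatorname{tr}\big(U^{-1/4}(U_\nu-U)\big)-\operatorname{tr}U_\nu^{3/4}\\&\qquad=\sum_{a,b}\langle e_a,e_b'\rangle^2\,\sigma_a^{3/4}\,\chi(\sigma'_b/\sigma_a),\qquad\text{where }\chi(y)=\tfrac14+\tfrac34y-y^{3/4}.\end{aligned}$$

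We have $\chi\ge0$ on $[0,\infty)$ and $\chi\ge1/40$ on $[0,1/2]$. The middle term on the left has nonpositive expectation. Keeping only the terms with $\sigma_a\ge\theta$ and $\sigma_b'<\theta/2$ gives

$$\operatorname{tr}U^{3/4}-\mathbb E\operatorname{tr}U_\nu^{3/4}\ge\frac{\theta^{3/4}}{40}\,\mathbb E\big\|\big(\mathrm{Id}-\Pi_{\theta/2}(U_\nu)\big)\Pi_\theta(U)\big\|_F^2 .$$

The same statements hold for $V$. All four contributions to the left side of (9) are thus nonnegative, so each is at most $s/R$. This proves (8).

*Step 2: ordered pieces with a small mean entry.* Let $B=R^2$ and $L=\log_2B$. Cut $\mu$, in the order of the indices, into $B$ parts of equal mass, splitting atoms where necessary. Normalize the parts to probability vectors $\mu_1,\dots,\mu_B$. A uniformly random $\mu_a$ is an $L$-piece.

Put $m_{ab}=\langle\bar v_{\mu_a},\bar u_{\mu_b}\rangle$. If $a<b$, then $M\ge0$ on $\operatorname{supp}\mu_a\times\operatorname{supp}\mu_b$. Only a shared atom can contribute positively to $m_{ba}$, so (7) gives $m_{ba}\le B\|\mu\|_\infty\le1/R$.

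Let $p_a=\bar u_{\mu_a}-\bar u$, $q_a=\bar v_{\mu_a}-\bar v$ and $g_a=\langle\bar v,\bar u_{\mu_a}\rangle-\langle\bar v_{\mu_a},\bar u\rangle\in[-2,2]$. Then

$$m_{ab}-m_{ba}=\langle q_a,p_b\rangle-\langle q_b,p_a\rangle+g_b-g_a .$$

We sum this identity with weights $1/(b-a)$ over $0<b-a\le R$. For each value of $b-a$ the $g$-terms telescope and contribute at most $4$. The other terms form the bilinear form of the Toeplitz matrix with entries $1/(b-a)$ for $0<|b-a|\le R$ and zero elsewhere. Its spectral norm is at most $\max_\phi|2\sum_{r\le R}\sin(r\phi)/r|$. This is $\lesssim1$, by the classical uniform bound on the partial sums of the sawtooth series. With (8) we obtain

$$\sum_{0<b-a\le R}\frac{m_{ab}-m_{ba}}{b-a}\lesssim\sum_a\big(\|p_a\|^2+\|q_a\|^2\big)+R\lesssim\frac{BL}R .$$

The total weight is at least $\frac B2\sum_{r\le R}1/r\gtrsim BL$. Draw $(a,b)$ with probability proportional to its weight, and put $(\rho_0,\nu_0)=(\mu_a,\mu_b)$. Each value of $a$, and each value of $b$, has probability at most $2/B$. So $\rho_0$ and $\nu_0$ are $L$-pieces, and

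$$\mathbb E\langle\bar v_{\rho_0},\bar u_{\nu_0}\rangle\lesssim1/R. \tag{10}$$

*Step 3: pieces with nearly orthogonal covariances.* Given probability vectors $\rho,\nu$, draw a standard Gaussian vector $g\in\mathbb R^D$. Let $\xi_i=\operatorname{sgn}\langle g,v_i-\bar v_\rho\rangle$ and $\zeta_j=\operatorname{sgn}\langle g,u_j-\bar u_\nu\rangle$, with $\operatorname{sgn}0=0$. Write $\bar\xi$ and $\bar\zeta$ for their means under $\rho$ and $\nu$, and put

$$\rho_i'=\rho_i\Big(1+\frac{\xi_i-\bar\xi}2\Big),\qquad\nu_j'=\nu_j\Big(1-\frac{\zeta_j-\bar\zeta}2\Big).$$

These are probability vectors with $\rho'\le2\rho$, $\nu'\le2\nu$, $\mathbb E\rho'=\rho$ and $\mathbb E\nu'=\nu$.

For unit vectors $y,z$ we have $\mathbb E[\operatorname{sgn}\langle g,y\rangle\operatorname{sgn}\langle g,z\rangle]=\frac2\pi\arcsin\langle y,z\rangle$. Since $x\arcsin x\ge x^2$ and the centered vectors have norm at most two,

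$$\begin{aligned}\mathbb E\langle\bar v_{\rho'},\bar u_{\nu'}\rangle&=\langle\bar v_\rho,\bar u_\nu\rangle-\frac14\sum_{i,j}\rho_i\nu_j\,\langle v_i-\bar v_\rho,u_j-\bar u_\nu\rangle\,\mathbb E[\xi_i\zeta_j]\\&\le\langle\bar v_\rho,\bar u_\nu\rangle-\frac1{8\pi}\operatorname{tr}(V_\rho U_\nu).\end{aligned}$$

Apply this operation $s$ times with independent Gaussians, starting from $(\rho_0,\nu_0)$. Supports never grow, so the inner product of the means stays nonnegative. By (10), one of the $s$ expected decrements is $\lesssim1/(Rs)$. Hence for every integer $s\ge1$ there are jointly distributed $(L+s)$-pieces $\rho,\nu$ with

$$\mathbb E\operatorname{tr}(V_\rho U_\nu)\lesssim\frac1{Rs}. \tag{11}$$

*Step 4: $U$ and $V$ have little overlap.* Let $\Psi(\theta)=\|\Pi_\theta(V)\Pi_\theta(U)\|_F^2$. For the pieces in (11) write $P=\Pi_{\theta/2}(V_\rho)$ and $P'=\Pi_{\theta/2}(U_\nu)$. The triangle inequality gives

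$$\sqrt{\Psi(\theta)}\le\|PP'\|_F+\|(\mathrm{Id}-P)\Pi_\theta(V)\|_F+\|(\mathrm{Id}-P')\Pi_\theta(U)\|_F .$$

Also $\|PP'\|_F^2=\operatorname{tr}(PP')\le4\theta^{-2}\operatorname{tr}(V_\rho U_\nu)$. We square, take expectations and use (8) and (11):

$$\Psi(\theta)\lesssim\frac1{Rs\,\theta^2}+\frac{(L+s)D^{1/4}}{R\,\theta^{3/4}} .$$

The choice $s=\lceil D^{-1/8}\theta^{-5/8}\rceil$ yields

$$\Psi(\theta)\lesssim\frac{D^{1/8}}{R\,\theta^{11/8}}+\frac{LD^{1/4}}{R\,\theta^{3/4}} .$$

For $\theta<1/(KD)$ we use $\Psi(\theta)\le D$ instead. Since $R\ge K\sqrt D$ and $L\lesssim\sqrt R$,

$$\Delta:=\int_0^1\Psi(\theta)\,d\theta\lesssim\frac1K+\frac{K^{3/8}\sqrt D}R+\frac{D^{1/4}}{\sqrt R}\lesssim K^{-1/2}.$$

Let $(\sigma_a,e_a)$ and $(\tau_b,f_b)$ be orthonormal eigensystems of $U$ and $V$ on $\mathbb R^D$. Then $\Delta=\sum_{a,b}\min(\sigma_a,\tau_b)\langle e_a,f_b\rangle^2$. The same sum with the maximum in place of the minimum is at most $\operatorname{tr}U+\operatorname{tr}V\le2$. By Cauchy–Schwarz, $\operatorname{tr}(U^{1/2}V^{1/2})\le\sqrt{2\Delta}$.

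*Step 5: the submatrix.* The inequality of Powers & Størmer (1970) states that $\|U^{1/2}-V^{1/2}\|_F^2\le\operatorname{tr}|U-V|$ for positive semidefinite matrices. Let $\Pi$ project onto the positive spectral subspace of $U-V$. Then

$$\operatorname{tr}(V\Pi)+\operatorname{tr}\big(U(\mathrm{Id}-\Pi)\big)=\tfrac12\operatorname{tr}\big(U+V-|U-V|\big)\le\operatorname{tr}(U^{1/2}V^{1/2})\le\sqrt{2\Delta}.$$

Let $\kappa=1/24$, and fix $K$ so large that $\sqrt{2\Delta}\le\kappa^2/2$. By Markov's inequality, the indices with

$$\|\Pi(v_i-\bar v)\|^2+\|(\mathrm{Id}-\Pi)(u_i-\bar u)\|^2\le\kappa^2$$

have $\mu$-mass at least $1/2$. Cut $[-1,1]^2$ into $576$ squares of side $2\kappa$, and group these indices by the square that contains $(\langle v_i,\bar u\rangle,\langle\bar v,u_i\rangle)$. Some group $S$ has mass at least $1/1152$. By (7), $|S|\ge2N/Q\ge2$.

For $i,j\in S$ write

$$M_{ij}=\langle\Pi(v_i-\bar v),u_j-\bar u\rangle+\langle v_i-\bar v,(\mathrm{Id}-\Pi)(u_j-\bar u)\rangle+\langle v_i,\bar u\rangle+\langle\bar v,u_j\rangle-\langle\bar v,\bar u\rangle .$$

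The first two matrices have factorization norm at most $2\kappa$ each. The next two are each within $\kappa$ of a constant matrix in this norm. So the submatrix on $S$ is within $6\kappa$ of a constant matrix. It has both a nonnegative and a nonpositive entry, so the constant has absolute value at most $6\kappa$. Its factorization norm is therefore at most $12\kappa=1/2$. □

## 4. Approximate path tracking algorithm

The proof of Theorem 1 gives the following procedure for each window.

1. Compute optimal pairs and their signatures on the coarse grid.
2. For each cell with midpoint $\tau$, minimize $\|\sum_iw_i(t_i-\tau)u_i\|$ over probability vectors $w$.
3. If the minimum is at most $\eta/2$, combine the pairs with the weights (5). Otherwise compute optimal pairs on the fine grid of the cell and use the nearest one.
4. Restore feasibility with (3).

The solver may return any optimal pair, and its calls can be made in two parallel rounds. By Carathéodory's theorem, at most $2n+3$ nonzero weights are needed per cell.

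In the two applications below it is enough to interpolate linearly between neighboring nodes. We find the nodes by bisection and count them with a standard argument; see Rote (1992) for the case of convex functions.

**Lemma 3.** *Let $V$ be a nondecreasing function with total increase $V_0$ on an interval of length $T$. Suppose that a recursive bisection splits only intervals $[a,b]$ with $(b-a)(V(b)-V(a))>\varepsilon$. Then it uses at most $2+4\sqrt{TV_0/\varepsilon}$ nodes.*

*Proof.* Let $y=\sqrt{TV_0/\varepsilon}$. At depth $k\ge0$ at most $\min\{2^k,2^{-k}y^2\}$ intervals are split. The depths with $2^k\le y$ contribute at most $2y$ splits, and so do the remaining depths. □

## 5. Application: Kernelized SVM

Let $z_1,\dots,z_d$ be data points of norm at most $\rho$ with labels $y_i\in\{\pm1\}$, and let $K_t=(\exp(-t\|z_i-z_j\|^2))$ for $t>0$. The SVM with regularization parameter $c$ is

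$$\min_{w,b}\ \tfrac12w^TK_tw+c\sum_i\max\{0,1-y_i((K_tw)_i+b)\}.$$

We place the classifiers for all bandwidths in one Hilbert space. Let $\psi$ be a feature map of the kernel $\exp(-\|z-z'\|^2)$, and put $s=\sqrt t$ and $\Phi_sw=\sum_iw_i\psi(sz_i)$. Then $K_t=\Phi_s^*\Phi_s$, and the objective equals $P_s(\Phi_sw,b)$, where

$$P_s(W,b)=\tfrac12\|W\|^2+c\sum_i\max\{0,1-y_i(\langle W,\psi(sz_i)\rangle+b)\}.$$

Projecting $W$ onto the range of $\Phi_s$ does not increase $P_s$. So the two formulations have the same optimal value, and an $\varepsilon$-approximate $W$ yields an $\varepsilon$-approximate $w$.

**Theorem 3.** *The kernelized SVM has an $\varepsilon$-approximate solution path of complexity at most*

$$2+\frac{5\,cd\,\big(1+\rho\sqrt{t_{\max}}\big)}{\sqrt\varepsilon}.$$

*It is obtained by interpolating optimal classifiers $(W,b)$ linearly in $s$.*

*Proof.* We make the problem jointly convex in the parameter and the variables. Interpolation can then be analyzed as in Bemporad & Filippi (2006).

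Let $\mathcal B=\{w:0\le y_iw_i\le c\text{ for all }i\}$. Then

$$P_s(W,b)=\max_{w\in\mathcal B}\Big(\tfrac12\|W\|^2+y^Tw-\langle W,\Phi_sw\rangle-b\,\mathbf 1^Tw\Big). \tag{12}$$

Differentiating $\langle\psi(sz),\psi(s'z)\rangle=\exp(-(s-s')^2\|z\|^2)$ shows that the first two derivatives of $s\mapsto\psi(sz)$ have norms $\sqrt2\|z\|$ and $\sqrt{12}\|z\|^2$. Hence for $w\in\mathcal B$,

$$\|\Phi_sw\|\le cd,\qquad\|\Phi_s'w\|\le\sqrt2\,\rho\,cd,\qquad\|\Phi_s''w\|\le\sqrt{12}\,\rho^2cd .$$

Let $\kappa=6(\rho\,cd)^2$, and add $\kappa s^2/2$ to the expression in parentheses in (12). For $\|W\|\le cd$, the second derivative of the sum in a direction $(\hat s,\hat W,\hat b)$ is

$$\|\hat W\|^2-2\hat s\langle\hat W,\Phi_s'w\rangle+\hat s^2\big(\kappa-\langle W,\Phi_s''w\rangle\big)\ge\hat s^2\big(\kappa-(2+\sqrt{12})(\rho\,cd)^2\big)\ge0 .$$

So $P_s(W,b)+\kappa s^2/2$ is jointly convex in $(s,W,b)$ on the region $\|W\|\le cd$.

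The dual SVM maximizes $y^Tw-\frac12\|\Phi_sw\|^2$ over $w\in\mathcal B$ with $\mathbf 1^Tw=0$. If $w_s$ is a dual optimum, then the primal optimum has $W_s=\Phi_sw_s$, which lies in this region. It follows that $F(s)=\min P_s+\kappa s^2/2$ is convex. By weak and strong duality, the smooth function $s'\mapsto y^Tw_s-\frac12\|\Phi_{s'}w_s\|^2+\kappa s'^2/2$ lies below $F$ and touches it at $s$. Therefore

$$V(s)=\kappa s-\langle\Phi_sw_s,\Phi_s'w_s\rangle$$

is a subgradient of $F$ at $s$, and $V$ is nondecreasing.

Let $s=(1-\theta)s_1+\theta s_2$ lie between nodes $s_1<s_2$, and let $(W,b)$ be the same combination of their optimal classifiers. Joint convexity and the subgradient inequalities at $s_1$ and $s_2$ give

$$P_s(W,b)-\min P_s\le(1-\theta)F(s_1)+\theta F(s_2)-F(s)\le\tfrac14(s_2-s_1)\big(V(s_2)-V(s_1)\big).$$

We bisect whenever the right-hand side exceeds $\varepsilon$. The range of $s$ has length $T\le\sqrt{t_{\max}}$, and $V$ increases by $V_0\le\kappa T+2\sqrt2\rho(cd)^2$. Thus $TV_0\le6(cd)^2(1+\rho T)^2$. Lemma 3, applied with $4\varepsilon$, gives the bound. □

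If the loss is averaged, so that $cd$ is constant, the bound does not depend on the number of data points. The interpolated classifier can be evaluated directly from $\langle\psi(s_1z_i),\psi(sz)\rangle=\exp(-\|s_1z_i-sz\|^2)$ and the analogous expression for $s_2$. A linear system in $K_t$ arises only if the coefficient vector $w$ itself is wanted.

## 6. Application: Robust Kernel Regression

Sparse robust kernel regression minimizes $E_t(w)=\|y-K_tw\|_1+\lambda\|w\|_1$, where $\lambda>0$ and $K_t$ is again a Gaussian kernel matrix. As in Giesen et al. (2014), we regard its dual

$$\min_{x\in[-1,1]^d}\ y^Tx\qquad\text{s.t.}\qquad K_tx\le\lambda\mathbf 1,\quad-K_tx\le\lambda\mathbf 1$$

as an instance of (1). Conditions 1 and 2 hold with $x^\circ=0$. For multipliers $\alpha=(\alpha^+,\alpha^-)$ we have

$$-\hat\varphi_t(\alpha)=\|y-K_t(\alpha^--\alpha^+)\|_1+\lambda\|\alpha\|_1\ge E_t(\alpha^--\alpha^+),$$

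with equality if $\alpha^+$ and $\alpha^-$ have disjoint supports. A gap of at most $\varepsilon$ thus also makes $w=\alpha^--\alpha^+$ an $\varepsilon$-approximate regression solution.

**Theorem 4.** *For every data set and every $\lambda>0$, robust kernel regression and its dual have $\varepsilon$-approximate solution paths of complexity $O(1/\sqrt\varepsilon)$.*

*Proof.* The optimal pairs at $t$ form a nonempty compact convex subset of $X\times\mathcal A$. Let $\zeta_t$ be its element of least norm. The map $t\mapsto\zeta_t$ is first-order definable in the real field with exponentiation, and this structure is o-minimal (Wilkie, 1996). The monotonicity theorem (van den Dries, 1998, Chapter 3) states that, for a definable real function on an interval, finitely many points cut the interval into open pieces on which the function is monotone. The coordinates of $\zeta_t$ are bounded, so $\zeta_t$ has finite total variation. Let $V(t)$ be $t$ plus the variation on $[t_{\min},t]$.

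Apply (4) to a window $[a,b]$ with the two nodes $a,b$ and the weights of linear interpolation. The norm in (4) is then at most $(b-a)\|u_a-u_b\|/4$. Here the signature is an affine function of the pair, and its linear part is bounded uniformly over all windows. Also $\omega(H)=O(H)$. So there is a constant $C$ such that the interpolated pair has gap at most

$$C(b-a)\big(\|\zeta_b-\zeta_a\|+b-a\big)\le C(b-a)\big(V(b)-V(a)\big).$$

We bisect whenever the left-hand side exceeds $\varepsilon$, restore feasibility with (3), and apply Lemma 3. □

Unlike in Theorem 3, the constant here is not explicit. It depends on the data through the variation of $\zeta_t$.

## 7. Conclusions

Smooth dependence on the parameter is enough to bring the path complexity of strictly feasible convex problems below $1/\varepsilon$, even when the feasible region moves and the solutions are degenerate. The cells on which first-order errors cannot be cancelled form a ladder, and ladders are short. For the Gaussian kernel hyperparameter paths of SVMs and of robust regression, $O(1/\sqrt\varepsilon)$ optimal pairs suffice.

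Our bounds count solver calls, and we have not optimized the constant $C_0$ or run experiments. We have also not determined the exact gain in the exponent for the general problem, which lies between the orders $n^{-1/2}$ and $n^{-1/3}$.

## References

Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.

Antonelli, G. and Young, R. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

Bemporad, A. and Filippi, C. An algorithm for approximate multiparametric convex programming. *Computational Optimization and Applications*, 35:87–108, 2006.

Boveroux, L., Carvalho, M., Lodi, A., and Louveaux, Q. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

Dong, Q., Grigas, P., and Gupta, V. Beyond discretization: Learning the optimal solution path. In *AISTATS*, 2025.

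Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. Least angle regression. *The Annals of Statistics*, 32(2):407–499, 2004.

Gärtner, B., Jaggi, M., and Maria, C. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

Giesen, J., Jaggi, M., and Laue, S. Approximating parameterized convex optimization problems. In *ESA*, 2010.

Giesen, J., Müller, J. K., Laue, S., and Swiercy, S. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

Giesen, J., Laue, S., and Wieschollek, P. Robust and efficient kernel hyperparameter paths with guarantees. In *ICML*, 2014.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

Liu, H. and Grigas, P. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

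Lovett, S. Communication is bounded by root of rank. *Journal of the ACM*, 63(1), 2016.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. Safe grid search with optimal complexity. In *ICML*, 2019.

Nemesch, L., Ruzika, S., Thielen, C., and Wittmann, A. Approximation algorithms for right-hand-side parametric linear programming problems. arXiv:2611.09378, 2026.

Nisan, N. and Wigderson, A. On rank vs. communication complexity. *Combinatorica*, 15(4):557–565, 1995.

Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33, 1970.

Pradovera, D. Interpolatory rational model order reduction of parametric problems lacking uniform inf-sup stability. *SIAM Journal on Numerical Analysis*, 58(4), 2020.

Robinson, S. M. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

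Rote, G. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

Rothvoß, T. A direct proof for Lovett's bound on the communication complexity of low rank matrices. Preprint, 2014.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Wang, G., Yeung, D.-Y., and Lochovsky, F. H. A kernel path algorithm for support vector machines. In *ICML*, 2007.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
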